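# Towers in the Cloud: The Worst-Case Queue Size of Near-Optimal Graph Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cloud scheduling model of Ghaderi, Shakkottai and Srikant, jobs are graphs with Poisson arrivals and exponential durations, and an edge incurs a cost when its ends run on different machines. Their algorithms approach the optimal cost, with queue bounds that grow with the number of job types. We determine how large the queue must be when that number is unrestricted.

Let the cluster be a uniform hierarchy with a fixed number $D$ of levels (machines, racks, pods, and so on), and allow an excess cost of $\epsilon$ per edge in service. For each small $\epsilon$, we construct a cluster and a workload of bounded-degree graphs, at 75% of capacity, whose mean queue must be a tower of $D$ exponentials in $\Omega(1/\epsilon)$. This holds even if the scheduler knows the future and migrates jobs for free.

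Conversely, a scheduler that never interrupts a job attains a tower of the same height, with $O(\epsilon^{-1}\log^2(1/\epsilon))$ at the top. Its bound has an additional factor polynomial in the cluster size, the inverse capacity slack and the ratio of service rates. We do not claim that it is computationally efficient.

**Keywords:** Graph Partitioning, Cost–Delay Tradeoff, Lower Bounds, Hierarchical Networks

## 1 Introduction

A stream processing job is a graph of tasks that exchange data for as long as the job runs. The cluster gives each task a slot, and neighboring tasks that are placed far apart load the network. A large job has to be cut into pieces, and whether a good cut can be used depends on the space that other jobs leave free. A scheduler can therefore save traffic by holding a job until suitable companions arrive.

Ghaderi, Shakkottai and Srikant [6] introduced a queueing model of this tradeoff and gave two algorithms. Their frame-based algorithm interrupts jobs and, with linear weights, has a queue bound inversely proportional to the cost gap. Their randomized algorithm avoids interruptions, and its guarantee corresponds to queues exponential in a power of the inverse gap. They also observe that their analysis carries over to costs that reflect the network topology.

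Both algorithms keep a queue for each type of graph, and both bounds are inversely proportional to the load of the rarest type. However, there are $2^{\Theta(M^2)}$ graphs that fit in $M$ slots, and users need not submit the same graph twice. In this paper we ask what can be guaranteed for all workloads at once.

The answer depends on the topology: each level of a network hierarchy adds exactly one exponential to the worst-case queue. At accuracy $\epsilon$, there are about $1/\epsilon$ distinguishable ways to occupy part of a machine. A job's share of a rack is a set of such pieces, its share of a pod is a set of such sets, and so on. We show that a job can be forced to wait for the one shape that complements its own, and that finer distinctions are never needed.

### 1.1 Related Work

Lower bounds on cost–delay tradeoffs go back to Berry and Gallager [2] and Neely [11]; see Qu and Varma [14] for recent results. They concern a fixed system, and are logarithmic or polynomial in the inverse gap. Shah, Tse and Tsitsiklis [16] obtain superpolynomial delay bounds for computationally efficient schedulers under complexity assumptions. Our lower bound is unconditional, and is a worst case over instances.

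Psychas and Ghaderi [13] and Yao, Kowalik and Grosof [17] allow infinitely many job types, with scalar or vector demands, and prove throughput guarantees. Static partitioning on a hierarchy is studied in [7, 15]. We know of no earlier bounds on the cost–queue tradeoff of [6] that are uniform over workloads.

Our upper bound uses several known ideas:

- Rounding large items and pooling small ones is classical [9]. It is applied to graph pieces in [1, 5] and to vectors in [4].
- Our random rotation is a form of shifting [8].
- Frames are used to avoid preemption in [10], and the drift-plus-penalty method is from [12].

The additional ingredient is a recursive construction of slot reservations that accept any job of a class, at every level of the hierarchy and without extra capacity.

### 1.2 Main Contributions

- **A Tower Lower Bound.** On suitable depth-$D$ instances, cost gap $\epsilon$ forces a queue of $\exp_D(\Omega(1/\epsilon))$ (Theorem 1). With capacity slack of order $\epsilon$, this remains true when every job is small compared with the cluster (Theorem 2).

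- **A Scheduler of Matching Height without Service Interruptions.** On every uniform depth-$D$ cluster, a queue of $\exp_D(O(\epsilon^{-1}\log^2(1/\epsilon)))$ suffices, up to a polynomial factor that does not involve the number of types (Theorem 3).

- **The Worst Case of the Basic Model.** With the unit edge costs of [6], a fixed slack of at most $1/3$ and a fixed ratio of service rates, the worst-case queue needed to come within one broken edge of the optimum is $\exp(\Theta(\sqrt M))$ (Corollary 1).

### 1.3 Notations

Let $\exp_1(x)=e^x$ and $\exp_{i+1}(x)=e^{\exp_i(x)}$. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the $\ell_1$ norm. Inequalities, positive parts and ceilings of vectors are coordinatewise. Constants may depend on $D$.

## 2 System Model and Definitions

*Cluster:* A uniform cluster of depth $D\ge1$ is given by integers $1=m_0,m_1,\dots,m_{D+1}=M$, each dividing the next. The level-0 units are the $M$ slots. Level-$(i-1)$ units are grouped into level-$i$ units of $m_i$ slots each. Level-1 units are machines, and the single level-$(D+1)$ unit is the cluster.

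*Jobs:* A workload is a finite set $\mathcal J$ of types. Type $j$ is a graph $(V_j,E_j)$ with $1\le|V_j|\le M$. Its jobs arrive as a Poisson process of rate $\lambda_j$ and need exponential service of mean $1/\mu_j$, all independently. Put $\rho_j=\lambda_j/\mu_j$ and $\nu=\mu_{\max}/\mu_{\min}$. The system starts empty.

*Templates and Cost:* A template for a graph $(V,E)$ is an injection $A$ of $V$ into the slots. Its cost is
$$b_A=\sum_{xy\in E}\ \sum_{i=1}^D\mathbb 1\{A(x),A(y)\text{ lie in different level-}i\text{ units}\}.$$
For $D=1$ this is the number of broken edges, as in [6]. A configuration $C$ is a set of templates with disjoint images. We write $C^{(j)}$ for those of type $j$, and $b(C)$ for the total cost.

*Schedulers:* A scheduler chooses at each time which of the jobs present are in service, and a configuration for them. Jobs in service progress at unit rate. Unless stated otherwise, a scheduler may randomize, know all arrivals and durations in advance, and preempt or migrate jobs for free. It is *non-interrupting* if each job keeps one template from its start to its completion.

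*Blocks and Forests:* A 0-block is a node, and an $i$-forest is a collection of disjoint $i$-blocks. An $i$-forest *fits* if its nodes can be injected into a level-$(i+1)$ unit so that, for every $l\le i$, each $l$-block lies inside one level-$l$ unit. An $(i+1)$-block is a nonempty $i$-forest that fits. We write $|X|$ for the number of nodes of $X$. A template turns its graph into a $(D+1)$-block, whose $i$-blocks are the nonempty preimages of the level-$i$ units.

## 3 Problem Formulation

Let $Q(t)$ be the number of jobs present and $C(t)$ the configuration of those in service. Define
$$\bar Q=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tQ(s)\,ds,\qquad \bar B=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tb(C(s))\,ds .$$

**Definition 1 (Slack).** A distribution $\pi$ on configurations *supports* a vector $z$ if $\mathbb E_\pi|C^{(j)}|=z_j$ for all $j$. The workload has slack $\delta\in(0,1]$ if some distribution supports $(1+\delta)\rho$.

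**Definition 2 (Static Partitioning Problem).** $G^\star$ is the minimum of $\mathbb E_\pi b(C)$ over all $\pi$ that support $\rho$.

Every such $\pi$ gives a feasible point of the static program written in [6], so our lower bounds also hold against that benchmark.

Let $\mathcal E=\sum_j\rho_j|E_j|$ be the mean number of edges in service, and assume $\mathcal E>0$. Note that $G^\star\le D\mathcal E$.

**Definition 3.** A scheduler is *$\epsilon$-optimal* if $\bar B\le G^\star+\epsilon\mathcal E$.

## 4 Lower Bounds for All Schedulers

**Theorem 1.** *For every $D\ge1$ there are constants $c,\Delta>0$ with the following property. For every sufficiently small $\epsilon$, there are a uniform depth-$D$ cluster and a workload with slack $1/3$, unit service rates, and connected graphs of degree at most $\Delta$, on which every $\epsilon$-optimal scheduler has*
$$\bar Q\ \ge\ \max\Big\{\exp_D(c/\epsilon),\ \ e^{c\sqrt M},\ \ |\mathcal J|/40000\Big\}.$$

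By the second term, no factor polynomial in $M$ can absorb the tower. By the third, growth with the number of types, as in the bounds of [6], is unavoidable up to this point. Since $G^\star\le D\mathcal E$, the theorem also applies to any scheduler with $\bar B\le(1+\epsilon/D)G^\star$.

The delay is caused entirely by the cost requirement. If cost is ignored, the same instance can be run as two M/M/1 queues of load $3/4$, with $\bar Q=6$.

The jobs in Theorem 1 occupy about half of the cluster. At higher load this is unnecessary.

**Theorem 2.** *Fix integers $D,R\ge1$. There are $c,\Delta>0$ such that, for every sufficiently small $\epsilon$, some instance as in Theorem 1, but with slack $\epsilon/(5D)$ and graphs of at most $M/R$ nodes, forces every $\epsilon$-optimal scheduler to have*
$$\bar Q\ge\max\big\{\exp_D(c/\epsilon),\ \exp(M^{1/3})\big\}.$$
*For $D\ge2$, the same holds with graphs of at most $M^{4/5}$ nodes.*

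*Remark 1. Order of quantifiers:* The hard instance depends on $\epsilon$. This is necessary, because on a fixed instance with positive slack the frame-based algorithm of [6] has queues of order $1/\epsilon$.

## 5 A Matching Algorithm without Service Interruptions

The algorithm keeps one queue for each class of nearly interchangeable templates. Classes depend only on the cluster and the accuracy.

**Definition 4 (Catalogue).** A *$\xi$-catalogue* assigns to every template $A$ of every graph a class $\kappa(A)$ from a finite set, with the following property. For any templates $A_1,\dots,A_r$ with disjoint images, there is a random *layout* consisting of:

- disjoint sets of slots $S_1,\dots,S_r$;
- for each $p$, and each template $A$ of any graph $(V,E)$ with $\kappa(A)=\kappa(A_p)$, a *replacement* template for that graph inside $S_p$, whose expected cost is at most $b_A+\xi|E|$.

Scale time so that $\mu_{\min}=1$. Given $\eta\in(0,1]$, set
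$$\alpha=\eta\delta/4,\qquad T=9M/\alpha^2,\qquad \omega=3M^2T/(\eta\mathcal E).$$
The *weight* of a type-$j$ job is $1/\mu_j$.

> **Algorithm 1: Catalogue Scheduling.** Time is divided into rounds. Let $W_\kappa$ be the total weight in queue $\kappa$ at the start of the current round.
>
> **At the start of a round.**
> 1. Choose templates $A_1,\dots,A_r$ of arbitrary graphs, with disjoint images, to maximize $\sum_pW_{\kappa(A_p)}$.
> 2. For each $p$ in turn, move jobs from queue $\kappa(A_p)$ into batch $p$, until the batch has weight at least $T$ or the queue is empty.
> 3. Draw a layout. Serve the jobs of batch $p$ one after another in $S_p$, using the replacements of their nominal templates.
> 4. End the round once all batches are finished and time $T$ has passed.
>
> **At an arrival.** Give the job a *nominal* template $A$ that minimizes $\omega b_A+W_{\kappa(A)}$. The job joins queue $\kappa(A)$ when the round ends.

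The algorithm is non-interrupting and uses no future information. It reads the graph and mean duration of each arriving job, and uses the arrival rates only through the two numbers $\delta$ and $\mathcal E$.

**Proposition 1.** *With slack $\delta$ and a $\xi$-catalogue of $K$ classes, Algorithm 1 has*
$$\bar B\le G^\star+(\xi+3D\eta)\mathcal E,\qquad \bar Q=O\big(\nu KM^3\eta^{-4}\delta^{-3}\big).$$

The proof is a Lyapunov argument and is given in the appendix.

**Proposition 2.** *For $0<\eta\le1/(4D+4)$, every uniform depth-$D$ cluster has an $O(\eta)$-catalogue with at most $M\exp_D\big(O(\eta^{-1}\log^2(1/\eta))\big)$ classes.*

Taking $\eta$ to be a small multiple of $\epsilon$ in both propositions gives the upper bound.

**Theorem 3.** *For every $D$ there is a constant $c'$ with the following property. For every uniform depth-$D$ cluster, every workload with slack $\delta$, and every $\epsilon\in(0,1/2]$, some non-interrupting $\epsilon$-optimal scheduler that uses no future information has*
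$$\bar Q\le \nu M^4\delta^{-3}\exp_D\big(c'\epsilon^{-1}\log^2(1/\epsilon)\big).$$

For the basic model of [6], we can also state the result in terms of $M$ alone.

**Corollary 1.** *Let $D=1$.*

*(i) There are instances with slack $1/3$, $\nu=1$ and arbitrarily large $M$ on which $\bar B\le G^\star+c\sqrt M$ forces $\bar Q\ge e^{c\sqrt M}$, for an absolute constant $c>0$.*

*(ii) For machines of any sizes, equal or not, and any workload with slack $\delta$, a non-interrupting scheduler achieves $\bar B\le G^\star+1$ with $\bar Q\le\nu\delta^{-3}e^{O(\sqrt M)}$.*

*Remark 2. Computation:* Algorithm 1 solves hard partitioning problems. Its purpose is to show that the lower bound has the right height. It does not replace the low complexity algorithm of [6].

## 6 Proofs

### 6.1 Proof of Theorems 1 and 2

*Proof Outline.* There are four steps.

- **Step 1:** We build a tower-sized family of pairs of jobs, called locks and keys.
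- **Step 2:** We show that running a lock without its own key is costly when the cluster is nearly full.
- **Step 3:** We show that, with a short queue, a lock rarely meets its key.
- **Step 4:** We choose the loads and compare with $G^\star$.

#### Step 1: Locks and Keys

Let $N_1$ be a large integer and put $m_1=50N_1$. For $x\in[N_1]$, the *1-lock* of pattern $x$ is a set of $29N_1+x$ nodes, and the *1-key* of pattern $x$ is a set of $21N_1-x$ nodes.

Set $R_i=1$ for $i<D$ and $R_D=R$. For Theorem 1 we take $R=1$. Suppose that $i\le D$ and that $i$-locks and $i$-keys have been defined for the patterns in $[N_i]$. Put
$$a_i=12R_i,\quad q_i=\Big\lfloor \frac{N_i}{2a_i}\Big\rfloor,\quad n_i=2q_i,\quad m_{i+1}=R_in_im_i,\quad N_{i+1}=\big\lceil e^{q_i/(3a_i)}\big\rceil .$$

By the Chernoff bound, a uniform word in $[a_i]^{q_i}$ agrees with a given word in more than $2q_i/a_i$ positions with probability at most $e^{-q_i/(3a_i)}$. The greedy Gilbert–Varshamov procedure therefore finds $N_{i+1}$ words, any two of which agree in at most $2q_i/a_i$ positions. These words are the patterns of level $i+1$, and we identify them with $[N_{i+1}]$. To a word $x$ associate the set
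$$P_x=\big\{(r-1)a_i+x_r,\ \ (q_i+r)a_i+1-x_r\ :\ r\in[q_i]\big\}\subseteq[N_i].$$
All these sets have $n_i$ elements and the same sum, and
$$|P_x\cap P_y|\le n_i/(6R_i)\qquad(x\ne y).\tag{1}$$

The $(i+1)$-lock of pattern $x$ is the disjoint union of the $i$-locks with patterns in $P_x$. The $(i+1)$-key is formed from $i$-keys in the same way. Induction gives three facts.

- **(F1)** An $(i+1)$-lock has between $0.58\,n_im_i$ and $0.60\,n_im_i$ nodes, and an $(i+1)$-key has between $0.40\,n_im_i$ and $0.42\,n_im_i$. The same fractions of $m_1$ hold at level 1.
- **(F2)** For $i\ge1$, all $(i+1)$-locks have the same size, and any $(i+1)$-lock and $(i+1)$-key together have exactly $n_im_i$ nodes. For $i=1$ this uses the equal sums.
- **(F3)** An $(i+1)$-lock and the key of the same pattern fill $n_i$ level-$i$ units, with one $l$-lock and one $l$-key in each level-$l$ unit for $1\le l\le i$. We call this the *natural placement*.

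The job types are the $(D+1)$-locks and $(D+1)$-keys. There are $N:=N_{D+1}$ patterns and $2N$ types.

To define the edges we use the existence of expanders [3]. For every $h$ there is an even $d$ such that, for all large $n$, some $d$-regular graph on $n$ nodes has at least $h|S|$ edges leaving every set $S$ of at most $n/2$ nodes.

Put a Hamiltonian path on each job and let $\Delta_{D+1}=2$. For $i=D,\dots,1$, let $\Delta_{>i}=\sum_{l>i}\Delta_l$, and put on every $i$-lock and $i$-key a $\Delta_i$-regular graph with expansion
$$h_i=34\Delta_{>i}+2.$$
Merge repeated edges. The graphs are connected, and their degrees are at most $\Delta=\sum_i\Delta_i$, which depends only on $D$.

#### Step 2: The Cost of a Mismatch

We first record a counting inequality that is used twice. Fix $1\le i\le D$, a level-$(i+1)$ unit, and a collection of $i$-locks and $i$-keys of total size $m_{i+1}-F$, where $F\ge0$. Give each of these blocks a *home* among the level-$i$ subunits. Let $\ell_U$ be the total size of the blocks with home $U$, and suppose that $\sum_U(\ell_U-m_i)^+\le s$.

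Call $U$ *proper* if it is home to exactly one lock and exactly one key. By (F1), every other unit has $|\ell_U-m_i|\ge0.16\,m_i$, and hence $\ell_U\le8|\ell_U-m_i|$. Since $\sum_U(\ell_U-m_i)=-F$, we get
$$\sum_U|\ell_U-m_i|\le2s+F,\qquad \sum_{U\text{ improper}}\ell_U\le8(2s+F).\tag{2}$$

Now consider a configuration $C$ with $F(C)$ free slots. Let $p(C)$ be the sum of the costs that its jobs have in their natural placements. The home of an $i$-lock or $i$-key is a level-$i$ unit containing the largest number of its nodes. Its nodes outside that unit are *stray at level $i$*. Let $s_i$ be the total number of such nodes.

**Lemma 1.** *Every configuration satisfies $b(C)\ge p(C)+\sum_{i=1}^Ds_i-8D\Delta F(C)$. If $C$ consists of a single lock, then $b(C)\ge p(C)$.*

*Proof.* In this proof, blocks are $i$-locks and $i$-keys. Call an edge *cut at level $i$* if its ends lie in the same block but in different level-$i$ units. Call it *saved at level $i$* if its ends lie in different blocks but in the same level-$i$ unit. Then $b(C)-p(C)$ is the sum over $i$ of the number of cut edges minus the number of saved edges.

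The part of a block in any unit other than its home contains at most half of the block. By expansion, at least $h_is_i/2$ edges are cut.

A saved edge either has a stray end, or joins two blocks of one job that share a home. In the second case both blocks are locks or both are keys, so that home is improper. Each node has at most $\Delta_{>i}$ edges leaving its block. By (2) with $s=s_i$, at most $\Delta_{>i}(17s_i+8F(C))$ edges are saved. Subtracting and summing over $i$ gives the first claim.

For a single lock, a unit that is home to two or more blocks has $\ell_U\ge1.16\,m_i$, so $\ell_U\le8(\ell_U-m_i)$. The blocks with such homes have total size at most $8s_i$. At most $9\Delta_{>i}s_i\le h_is_i/2$ edges are therefore saved. ∎

The next lemma shows that a mismatch of patterns at the top reaches the machines, losing only a constant factor per level. Let $\gamma_i=1/(2\cdot4^im_1)$. A lock in a collection is *matched* if the collection contains a key of its pattern.

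**Lemma 2.** *Let $1\le i\le D$. Consider a collection of $(i+1)$-locks and $(i+1)$-keys of total size $m_{i+1}-F$, where $F\ge0$, with $u$ unmatched locks. If deleting $s$ nodes leaves an $i$-forest that fits, then*
$$s+F\ge\gamma_i\,u\,n_im_i .$$

*Proof.* We use induction on $i$. Fix a placement of the remaining nodes that shows they fit. The home of each $i$-lock and $i$-key is the unit containing its remaining nodes, chosen arbitrarily if none remain. Then (2) holds, with sizes counted before deletion.

Call an $i$-lock an *orphan* if no $i$-key in the collection has its pattern. By (F1) there are at most $3R_i$ keys of level $i+1$. By (1), each unmatched $(i+1)$-lock therefore contains at least $n_i/2$ orphans.

By (2), the number of orphans with improper homes is at most
$$\frac{8(2s+F)}{0.58\,m_i}\le\frac{28(s+F)}{m_i}.$$

Orphans with proper homes have distinct homes, and each shares its home with a key of a different pattern. We claim that there are at most $(s+F)/(\gamma_{i-1}m_i)$ of them.

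- If $i=1$, each such home has $|\ell_U-m_1|\ge1$. By (2), their number is at most $2s+F\le(s+F)/(\gamma_0m_1)$.
- If $i>1$, the orphan and the key have exactly $m_i$ nodes by (F2), and their remaining nodes fit. The induction hypothesis, with $F=0$ and $u=1$, shows that they lost at least $\gamma_{i-1}m_i$ nodes. These losses are disjoint, which gives the claim.

Since $1/\gamma_{i-1}\ge28$, we conclude that $un_i/2\le2(s+F)/(\gamma_{i-1}m_i)$. This is the required inequality. ∎

In a configuration, deleting every node that is stray at some level leaves a $D$-forest that fits. Put $\gamma=\gamma_D$ and $K_0=8D\Delta+1$, and let $u(C)$ be the number of unmatched locks among the jobs of $C$. Lemmas 1 and 2 give
$$b(C)\ \ge\ p(C)+\gamma\,u(C)\,M/R-K_0F(C).\tag{3}$$

#### Step 3: Locks Rarely Meet Their Keys

**Lemma 3.** *Let every type have $\mu_j=1$ and $\lambda_j\le R/N$. If a scheduler has $\bar Q\le N/20000$, then some distribution $\pi$ supports $\rho$, satisfies $\mathbb E_\pi b(C)\le\bar B$, and has at most $R/8$ matched locks on average.*

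*Proof.* Choose $t_k\to\infty$ such that $\mathbb EQ(t_k)$ is bounded. Pass to a subsequence along which the expected fractions of $[0,t_k]$ spent in the configurations converge to a distribution $\pi$. Then $\mathbb E_\pi b(C)\le\bar B$.

For any $a>0$, a duration $S$ is at most $a+(S-a)^+$. The expected unfinished work at $t_k$ is therefore at most $a\,\mathbb EQ(t_k)+2Rt_ke^{-a}$. Since $a$ is arbitrary, this work is $o(t_k)$, and so $\pi$ supports $\rho$.

Fix a horizon $t$ and put $w=N/(200R)$. A job is *late* if it is present for more than $w$ time units during $[0,t]$. It is *lucky* if another job of its pattern, lock or key, arrives within $w$ time units before or after it.

If two jobs of one pattern are present together during $[0,t]$ and neither is late, then both are lucky. So at any moment, at most one job of each pattern in service is neither late nor lucky. A pattern with matched locks also has a key in service. Hence the number of matched locks is at most the number of late or lucky jobs in service. Its integral over $[0,t]$ is at most the total duration of the late or lucky jobs that arrive by time $t$.

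A job is lucky with probability at most $2w\cdot2R/N=1/50$, independently of its duration. Lucky jobs therefore contribute at most $0.04Rt$ in expectation.

There are at most $w^{-1}\int_0^tQ(s)\,ds$ late jobs. Using $S\le5+(S-5)^+$, their expected total duration is at most
$$\big(5\bar Q/w+2Re^{-5}\big)t+o(t)\le0.064\,Rt+o(t).$$
The two contributions sum to less than $Rt/8$ for large $t$. None of these estimates restricts what the scheduler knows. ∎

#### Step 4: Comparison with the Static Optimum

Take $N_1=\lfloor1/(800\cdot4^D\Delta\epsilon)\rfloor$, so that $\gamma\ge8\Delta\epsilon$. Every supportable load has $\mathcal E\le\Delta M/2$, so
$$\epsilon\mathcal E\le\gamma M/16.\tag{4}$$
For each of the two loads below, we show that a scheduler with $\bar Q\le N/20000$ is not $\epsilon$-optimal. Let $\pi$ be as in Lemma 3.

*The load for Theorem 1.* Let $R=1$ and $\rho_j=3/(4N)$. Running each matched pair for a fraction $1/N$ of the time shows that the slack is $1/3$.

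By (F1), a configuration has at most one lock and at most two jobs. Under $\pi$, a lock is present with probability $3/4$. Configurations without a lock therefore carry at most $1/2$ of the total key load $3/4$. So a lock and a key run together with probability at least $1/4$. By Lemma 3, they run together with different patterns with probability at least $1/8$. Every configuration with a lock and a key has $F=0$, by (F2).

We now improve $\pi$. Let $z_x\le3/(4N)$ be the probability that key $x$ runs together with some lock. Keep the configurations without locks unchanged. Replace the others by the natural pair of pattern $x$ with probability $z_x$, and by lock $x$ alone, naturally placed, with probability $3/(4N)-z_x$.

The new distribution supports $\rho$, and its configurations with locks contribute exactly $\sum_{C\text{ has a lock}}\pi(C)p(C)$ to its cost. By (3) and the second part of Lemma 1,
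$$\bar B\ge\mathbb E_\pi b(C)\ge G^\star+\gamma M/8.\tag{5}$$
By (4), the scheduler is not $\epsilon$-optimal.

*The load for Theorem 2.* Let $\delta=\gamma/(4K_0)$, which lies in $[\epsilon/(5D),1/8]$, and let $\rho_j=(1-\delta)R/N$. Running $R$ natural pairs of each pattern for a fraction $1/N$ of the time supports $\rho/(1-\delta)$. So the slack is at least $\delta$, and $G^\star\le\mathbb E_\pi p(C)$.

We have $\mathbb E_\pi F=\delta M$ and $\mathbb E_\pi u\ge(1-\delta)R-R/8\ge3R/4$. By (3),
$$\bar B\ge G^\star+3\gamma M/4-K_0\delta M=G^\star+\gamma M/2 .$$
Again the scheduler is not $\epsilon$-optimal.

*Sizes.* In both cases, every $\epsilon$-optimal scheduler has $\bar Q>N/20000=|\mathcal J|/40000$. For small $\epsilon$,
$$N_{i+1}\ge\exp\big(N_i/(1000R_i^2)\big),\qquad M\le50N_1\prod_{i\le D}(N_i/12).$$
Thus $M=O(N_1^2)$ if $D=1$, and $M\le N_D^{1+o(1)}$ if $D\ge2$. For fixed $R$, it follows that $N/20000$ exceeds both $\exp_D(c/\epsilon)$ and $e^{c\sqrt M}$.

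For $D\ge2$ we may instead take $R=\lfloor N_D^{1/4}\rfloor\ge M^{1/5}$. Then $N\ge\exp(\sqrt{N_D}/1000)$, and $N/20000$ exceeds both $\exp_D(c/\epsilon)$ and $\exp(M^{1/3})$. This proves Theorems 1 and 2. ∎

### 6.2 Proof of Proposition 2

*Proof Outline.* We summarize each forest by a vector whose dimension does not depend on $M$. We then show that slots can be reserved from the summaries alone. Finally, we use rounded summaries as classes.

#### Step 1: Summaries

We define a vector $\sigma_i(X)\in\mathbb R_+^{d_i}$ for every $i$-forest $X$, additive over disjoint unions. Start with $d_0=1$, $\sigma_0(X)=|X|$ and $\tau_0=\eta$.

Let $1\le i\le D+1$, and abbreviate $d=d_{i-1}$ and $\tau=\tau_{i-1}$. An $i$-block $B$ is an $(i-1)$-forest, so it has a summary $y=\sigma_{i-1}(B)$. Put $z=\lceil dy/(\tau\|y\|)\rceil$. The *direction* of $B$ is $\phi(B)=z/\|z\|$. Its *length* $\ell(B)$ is the least integer power of $1+\tau$ that is at least $\tau\|y\|\|z\|/d$. Since $\|z\|\le d/\tau+d$,
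$$\sigma_{i-1}(B)\le\ell(B)\phi(B),\qquad \ell(B)\le(1+\tau_{i-1})^2\|\sigma_{i-1}(B)\|.\tag{6}$$

There are at most $g_i$ directions, where $g_1=1$ and $g_i=(d/\tau+2)^d$ for $i\ge2$. Set
$$\theta_i=\eta\tau_{i-1}/g_i,\qquad \tau_i=\eta\theta_i/10 .$$

Call $B$ *large* if $\ell(B)\ge\theta_im_i$, and *small* otherwise. The *kind* of a large block is the pair $(\phi(B),\ell(B))$. The kind of a small block is $\phi(B)$ alone. The vector $\sigma_i(X)$ has one coordinate for each kind that some $i$-block has, and this coordinate is the total length of the blocks of that kind in $X$.

By (6) and the bound on $\eta$,
$$|X|\le\|\sigma_i(X)\|\le(1+\eta)^{2i}|X|\le2|X|.\tag{7}$$
Hence $d_i\le g_i\big(2+\log_{1+\tau_{i-1}}(2/\theta_i)\big)$.

In particular, $d_1=O(\eta^{-1}\log(1/\eta))$ and $\tau_1=\eta^3/10$, so $g_2=\exp\big(O(\eta^{-1}\log^2(1/\eta))\big)$. For $i\ge2$ we have $g_i\ge1/\tau_{i-1}\ge1/\eta$. So $d_i$ and $1/\tau_i$ are at most $g_i^{O(1)}$, and $g_{i+1}\le\exp(g_i^{O(1)})$. Therefore
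$$g_{D+1}/\tau_D\le g_{D+1}^2\le\exp_D\big(O(\eta^{-1}\log^2(1/\eta))\big).\tag{8}$$

#### Step 2: Reserving Slots from Summaries

A partial injection of an $i$-forest into slots *respects* two nodes, possibly equal, if it places both and, for each $l\le i$, puts them in the same level-$l$ unit whenever they share an $l$-block. Let $\zeta_0=20\eta$ and $\zeta_i=2\zeta_{i-1}+4\eta$.

**Lemma 4.** *Let $0\le i\le D$, let $Y$ be an $i$-forest that fits, and let $v_1,\dots,v_r\in\mathbb R_+^{d_i}$ satisfy*
$$\Big\|\Big(\sum_pv_p-\sigma_i(Y)\Big)^+\Big\|\le10\,\tau_im_{i+1}.$$
*Then one can jointly draw disjoint slot sets $S_1,\dots,S_r$ in a level-$(i+1)$ unit, with $|S_p|\le\|v_p\|$, and a partial injection $X\to S_p$ for every $p$ and every $i$-forest $X$ with $\sigma_i(X)\le v_p$. Each given pair of nodes of each such $X$ is respected with probability at least $1-\zeta_i$.*

*Proof.* For $i=0$, give request $p$ a set of $\lfloor v_p\rfloor$ tokens. There are at most $(1+10\eta)m_1$ tokens. If there are more than $m_1$, keep $m_1$ of them uniformly at random. Identify the kept tokens with distinct slots. A set $X$ with $|X|\le v_p$ injects into the tokens of $p$, and each token is lost with probability at most $10\eta$.

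Let $i\ge1$, $f=m_{i+1}/m_i$ and $e=(\sum_pv_p-\sigma_i(Y))^+$. Fix a placement showing that $Y$ fits. For each of the $f$ level-$i$ units $U$, let $Y_U$ consist of the $i$-blocks placed in $U$. We split each request into *berths*. A berth is a vector in $\mathbb R_+^{d_{i-1}}$ attached to one unit.

*Large kinds.* For a large kind $t=(\phi,\ell)$, request $p$ receives $\lfloor v_{p,t}/\ell\rfloor$ berths, each equal to $\ell\phi$. Every block of kind $t$ in $Y_U$ supplies one such berth in $U$. Over all large kinds, the number of berths still missing is at most
$$\|e\|/(\theta_im_i)\le\eta f.$$
Put each missing berth in a fictitious level-$i$ unit of its own.

*Small kinds.* For a small kind $t=\phi$, give each real unit $U$ an arc of length $\sigma_i(Y_U)_t+\tau_{i-1}m_i/g_i$, and join the $f$ arcs into a circle. Its circumference is
$$\sigma_i(Y)_t+\tau_{i-1}m_{i+1}/g_i\ \ge\ \sum_pv_{p,t}.$$
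Starting from a uniformly random point, lay consecutive intervals of lengths $v_{1,t},\dots,v_{r,t}$ on the circle. If interval $p$ overlaps the arc of $U$ in total length $y$, request $p$ receives the berth $y\phi$ in $U$.

*Recursion.* The berths in a real unit $U$ sum to at most $\sum_{B\in Y_U}\ell(B)\phi(B)$ plus a nonnegative vector of norm at most $\tau_{i-1}m_i$. The $(i-1)$-blocks of $Y_U$ form a forest that fits. By (6) and (7), the berths exceed its summary by a vector of norm at most
$$\big((1+\tau_{i-1})^2-1\big)2m_i+\tau_{i-1}m_i\le7\tau_{i-1}m_i .$$
The same bound holds in a fictitious unit, on comparing its berth with any block of that kind.

Conditionally on the rotations, apply the induction hypothesis in each unit, with its berths as the requests. There is no measurability issue, since the conclusion depends only on finite data: which forests each berth dominates, and the integer part of its norm.

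Then choose $f$ of the real and fictitious units uniformly and independently of everything else, and identify them with the actual units. Each unit is dropped with probability at most $\eta$. Let $S_p$ be the union of the sets reserved for the berths of $p$ in the chosen units. These berths have total norm at most $\|v_p\|$, so $|S_p|\le\|v_p\|$.

*Placing a forest.* Let $\sigma_i(X)\le v_p$. Send the large blocks of $X$ to distinct berths of $p$ of their kinds. For each small kind, lay the blocks of that kind in a fixed order along interval $p$, giving $B$ a segment of length $\ell(B)$.

Discard a small block if an arc endpoint lies in the interior of its segment. This has probability at most
$$\frac{f\,\theta_im_i}{\tau_{i-1}m_{i+1}/g_i}=\eta .$$
Otherwise, send it to the berth of $p$ for the arc containing its segment.

By (6), the blocks sent to one berth together form an $(i-1)$-forest whose summary is at most that berth. Place this forest using the induction hypothesis. No $i$-block is split between units.

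A pair of nodes fails to be respected only if one of their $i$-blocks is discarded, one of their units is dropped, or one of at most two recursive placements fails for them. The total probability is at most $2\eta+2\eta+2\zeta_{i-1}=\zeta_i$. ∎

#### Step 3: The Catalogue

Let a template $A$ have $k$ nodes and define the $(D+1)$-block $B$. Set $\kappa(A)=(k,\phi(B),\ell(B))$. By (7), $\ell(B)$ is a power of $1+\tau_D$ in $[k,2k]$. There are therefore at most $2Mg_{D+1}/\tau_D$ classes, which is the required number by (8).

Let $A_1,\dots,A_r$ have disjoint images, with sizes $k_p$ and blocks $B_p$. The union $Y$ of these blocks is a $D$-forest that fits. By (6) and (7), the requests $v_p=\ell(B_p)\phi(B_p)$ exceed $\sigma_D(Y)$ by norm at most $6\tau_DM$. Lemma 4 gives sets $S_p$ with $|S_p|\le(1+\eta)^{2D+2}k_p$.

If $|S_p|>k_p$, keep a uniformly random subset of $k_p$ slots. Each slot is lost with probability at most $(2D+2)\eta$. Then enlarge every set to exactly $k_p$ slots using unreserved slots. This is possible because $\sum_pk_p\le M$.

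A template $A$ of class $\kappa(A_p)$ has $k_p$ nodes, and its $D$-forest has summary at most $v_p$. Place it by Lemma 4, and put all nodes left without a slot on the unused slots of $S_p$. An edge whose ends are respected and keep their slots costs no more than under $A$. Any other edge costs at most $D$. So we have a $\xi$-catalogue with
$$\xi=D\big(\zeta_D+(4D+4)\eta\big)=O(\eta).\qquad∎$$

### 6.3 Proof of Corollary 1

For $D=R=1$ we have $M=\Theta(N_1^2)$ and $\gamma=\Theta(1/N_1)$. The gap in (5) is therefore $\Omega(\sqrt M)$, which proves (i).

For (ii), let the class of a template be the multiset of the nonzero numbers of nodes that it puts on the machines. A template of the same class as $A_p$ can be moved onto the image of $A_p$ at no extra cost. This is a 0-catalogue. Its classes are partitions of integers up to $M$, so there are at most $Me^{\pi\sqrt{2M/3}}$ of them.

The proof of Proposition 1 does not use equality of machine sizes. Since $\mathcal E\le M^2$, taking $\eta=1/(3M^2)$ proves (ii). ∎

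## 7 Conclusions

When job graphs are unrestricted, near-optimal partitioning can require enormous queues, even with free migration, foresight and unlimited computation. On uniform hierarchies of fixed depth $D$, the worst-case queue is a tower of height exactly $D$, up to the polynomial factors in Theorem 3. A scheduler that never interrupts a job already attains this height.

Two questions remain open. Our bounds differ by a factor $\log^2(1/\epsilon)$ at the top of the tower. We also do not know whether the tower persists when the slack is constant and, at the same time, every job is a vanishing fraction of the cluster.

## References

[1] K. Andreev and H. Räcke. Balanced graph partitioning. *Theory of Computing Systems*, 39(6), 2006.

[2] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5), 2002.

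[3] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3), 1988.

[4] L. Epstein and T. Tassa. Vector assignment problems: a general framework. *Journal of Algorithms*, 48(2), 2003.

[5] A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica*, 71, 2015.

[6] J. Ghaderi, S. Shakkottai, and R. Srikant. Scheduling storms and streams in the cloud. arXiv:1502.05968, 2015. Also *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, 1(4), 2016.

[7] M. Hajiaghayi, T. Johnson, M. R. Khani, and B. Saha. Hierarchical graph partitioning. In *SPAA*, 2014.

[8] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

[9] D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1), 1987.

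[10] S. T. Maguluri, R. Srikant, and L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. In *IEEE INFOCOM*, 2012.

[11] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 53(9), 2007.

[12] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[13] K. Psychas and J. Ghaderi. Scheduling jobs with random resource requirements in computing clusters. arXiv:1901.05998, 2019.

[14] T. Qu and S. M. Varma. Efficiency–reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[15] H. Räcke and R. Stotz. Improved approximation algorithms for balanced partitioning problems. In *STACS*, 2016.

[16] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Transactions on Information Theory*, 57(12), 2011.

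[17] H. Yao, W. Kowalik, and I. Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.

## Appendix A: Proof of Proposition 1

Weights lie in $[1/\nu,1]$, and $\sum_j\rho_j\le M$. We first condition on the history at the start of a round. Let $W^\star$ be the maximum in line 1 of Algorithm 1. A single template is an admissible choice there, so $W^\star\ge\max_\kappa W_\kappa$.

*Round length.* There are at most $M$ batches, and the duration of each has mean and variance at most $T+1$. The largest deviation of a batch from its mean therefore has second moment at most $M(T+1)$. The round length $L\ge T$ satisfies
$$(\mathbb EL^2)^{1/2}\le T+1+\sqrt{M(T+1)}\le T+3\sqrt{MT}=(1+\alpha)T.$$
It is independent of the arrival processes after the start of the round.

*Drift.* Let $n_\kappa$ be the number of batches of class $\kappa$, and $Y_\kappa$ the weight that arrives for queue $\kappa$ during the round. The next weights satisfy $W'_\kappa\le(W_\kappa-n_\kappa T)^++Y_\kappa$. Also
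$$\mathbb E\Big(\sum_\kappa Y_\kappa\Big)^2\le M^2\,\mathbb EL^2+M\,\mathbb EL\le5M^2T^2.$$
Let $\Phi=\frac12\sum_\kappa W_\kappa^2$. Let $Z$ be the sum of $b_A/\mu_j$ over the arrivals in the round, where $A$ is the nominal template. Squaring the recursion gives
$$\mathbb E[\Phi'-\Phi+\omega Z]\le3M^2T^2-TW^\star+\mathbb EL\sum_j\rho_j\min_A\big(\omega b_A+W_{\kappa(A)}\big),$$
where the minimum is over the templates of type $j$.

Mix an optimal distribution for $\rho$, with probability $1-\eta$, and a distribution supporting $(1+\delta)\rho$, with probability $\eta$. The mixture supports $(1+4\alpha)\rho$ and costs at most $G':=G^\star+2D\eta\mathcal E$. Bound each minimum by the average over the type-$j$ templates of this mixture. The sum over $j$ is then at most $\omega G'+W^\star/(1+4\alpha)$. Since $(1+\alpha)/(1+4\alpha)\le1-\alpha$,
$$\mathbb E[\Phi'-\Phi+\omega Z]\le3M^2T^2+\omega G'\,\mathbb EL-\alpha TW^\star.\tag{9}$$

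*Summation.* At most $t/T+1$ rounds begin in $[0,t]$, and whether a round does so is known at its start. Their expected total length is at most $t+O(\sqrt t)$, because the expected maximum of $n$ variables with bounded second moments is $O(\sqrt n)$. Sum (9) over these rounds. Since $\Phi$ starts at zero and is nonnegative,
$$\omega\,\mathbb E\sum Z+\alpha T\,\mathbb E\sum W^\star\le(3M^2T+\omega G')\,t+o(t).\tag{10}$$

*Cost.* Batches are fixed before the layout is drawn, and durations are independent of both. A batched job with nominal template $A$ therefore incurs expected total cost at most $(b_A+\xi|E_j|)/\mu_j$. Every job batched by time $t$ has arrived by time $t$. The expected cost on $[0,t]$ is thus at most $\mathbb E\sum Z+\xi\mathcal Et$. By (10) and the choice of $\omega$,
$$\bar B\le G'+\eta\mathcal E+\xi\mathcal E\le G^\star+(\xi+3D\eta)\mathcal E.$$

*Queue.* A round begins with at most $\nu KW^\star$ jobs, and the total arrival rate is at most $\nu M$. The expected integral of $Q$ over the round is at most $2T\nu KW^\star+4\nu MT^2$. Since $\omega G'\le9DM^2T/\eta$, inequality (10) gives
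$$\bar Q\le\frac{24D\nu KM^2T}{\eta\alpha}+4\nu MT=O\big(\nu KM^3\eta^{-4}\delta^{-3}\big).\qquad∎$$
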